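# Suboptimality of the Gibbs algorithm under every prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs algorithm predicts with a classifier drawn from a prior conditioned on the training sample. On a class of VC dimension $d$ it has the optimal error $O(d/n)$ on average over targets drawn from the same prior. This paper shows that in general no choice of prior extends the guarantee to all targets and distributions. For every $d$ there is a finite class of VC dimension at most $d$ on which, for all large $n$, every prior has worst-case expected error at least $2^{(1/2-o(1))d}/n$. The prior may depend on the class and on $n$, and may give mass to arbitrary classifiers outside the class. The same holds for the vote of a fixed number of posterior draws, and for every rule which returns the first consistent classifier in a fixed order. In particular, order compression schemes can require size exponential in the VC dimension.

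## 1 Introduction

A class of VC dimension $d$ can be learned from $n$ noise-free examples with expected error $O(d/n)$, and no better rate is possible. The rules known to attain this rate for every class orient a one-inclusion graph (Haussler, Littlestone and Warmuth, 1994) or vote over classifiers trained on different subsamples (Hanneke, 2016; Larsen, 2023; Aden-Ali et al., 2024).

The classical way to design a learner is different. One fixes a preference among classifiers, in the form of a prior or a penalty, and uses the data only to discard the classifiers which contradict them. The basic example is the Gibbs algorithm, which samples from the prior conditioned on the data. It is also the standard model of a typical interpolating classifier (Theisen et al., 2021; Chen and El Alaoui, 2026).

Haussler, Kearns and Schapire (1994) proved that the Gibbs algorithm has error at most $2d/(n+1)$ when the target is drawn from the prior. For an arbitrary target the general guarantee has an additional logarithmic factor. This factor is unavoidable for priors supported on the class, because it is unavoidable for all proper learners (Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020). But the standard example, the class of singletons, is repaired by giving most of the prior mass to the empty set, which lies outside the class. This leaves the following question.

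*Does every class admit some prior, on arbitrary classifiers, under which the Gibbs algorithm has error $O(d/n)$ for all targets and distributions?*

The answer given here is negative, and the best constant in front of $1/n$ can be exponential in $d$. The same classes defeat every fixed penalty, whether it is a description length, a norm or a position in a hierarchy of models.

The proof compares samples by the prior volume of their version spaces. After a Ramsey argument, an error bound $D/n$ implies that on average at most $D$ examples in a random sample affect the order of magnitude of this volume. The central step considers the largest set of examples which can be imposed without pushing the volume below a given order of magnitude. Its boundary turns out to have only $O(D)$ parameters. This leaves enough freedom to plant $D+1$ such examples, one after another, which is a contradiction.

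Section 2 fixes the notation and Section 3 proves the main result. Section 4 discusses the size of the gap and shows that it disappears if the prior may depend on the input distribution. Section 5 treats penalties and compression schemes, and Section 6 reviews related work.

## 2 Preliminaries

Let $X$ be a finite set and $\mathcal H\subseteq\{\pm1\}^X$. An *example* is a pair $z=(x,y)\in X\times\{\pm1\}$, and a *sample* is a finite set of examples. A sample, or a distribution $\mu$ on examples, is *realizable* if some $h\in\mathcal H$ is consistent with all of it.

A *prior* is a probability measure $\pi$ on all of $\{\pm1\}^X$ with $\pi(h)>0$ for $h\in\mathcal H$. The last condition makes the posterior well defined. We write
$$V(S)=\pi\{f: f(x)=y\text{ for all }(x,y)\in S\},\qquad q_S(z)=\frac{V(S\cup\{z\})}{V(S)}$$
for the volume of the version space and for the posterior probability that $z$ is labeled correctly.

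An *error function* is a continuous map $\phi:[0,1]\to[0,1]$ with $\phi(0)=1$ and $\phi(q)>0$ for $q<1$. For realizable $\mu$ define
$$R_n(\pi,\mu)=\mathbb E\,\phi(q_S(z)),$$
where $S$ consists of $n$ independent draws from $\mu$ and $z$ is a further independent draw.

For $\phi(q)=1-q$ this is the expected error of the Gibbs algorithm. For odd $k$ and $\phi(q)=\Pr\{\mathrm{Bin}(k,q)<k/2\}$ it is the expected error of the majority vote of $k$ independent posterior draws.

## 3 A lower bound for all priors

**Theorem 3.1.** *Fix an error function and $d\ge1$, and let*
$$c_d=\frac{2^{d/2}}{\sqrt{d+1}}-3.$$
*There are a finite class $\mathcal H$ of VC dimension at most $d$ and an integer $n_0$ with the following property. For every $n\ge n_0$ and every prior $\pi$ there is a realizable $\mu$ with $R_n(\pi,\mu)\ge c_d/n$.*

The class is explicit. Let $X_{r,M}$ consist of the $r$-element subsets of $\{1,\dots,M\}$ and one additional point $*$. The elements of a subset $x$ are called its *cuts*. The class $\mathcal H_{r,M}$ consists of the functions
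$$h_\theta(x)=(-1)^{|\{u\in x\,:\,u<\theta\}|},\qquad h_\theta(*)=1,\qquad \theta\in\{\tfrac12,\tfrac32,\dots,M+\tfrac12\}.\tag{1}$$
Any $k$ points have at most $kr$ cuts, so they receive at most $kr+1$ labelings.

**Proposition 3.2.** *Let $D\ge1$ be an integer and $r=2(D+1)^2+1$. There are $M$ and $n_0$ such that, for the class $\mathcal H_{r,M}$, all $n\ge n_0$ and all priors, $\sup_\mu R_n(\pi,\mu)>D/n$.*

*Proof of Theorem 3.1.* Put $a=c_d+3$. We may assume $a>3$. Let $D=\lfloor a\rfloor-2\ge c_d$. Then $r\le2(a-1)^2+1$, so
$$(d+1)r+1\le2^{d+1}-(d+1)(4a-3)+1<2^{d+1}.$$
Hence no $d+1$ points are shattered, and Proposition 3.2 applies. ∎

The rest of this section proves Proposition 3.2 by contradiction. We assume that for every $M\ge r$ there are $n_M\ge M$ and a prior $\pi_M$ such that
$$R_{n_M}(\pi_M,\mu)\le D/n_M\quad\text{for all realizable }\mu.\tag{2}$$

### 3.1 Passage to a limit

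From now on an *instance* is an $r$-element subset $x$ of $\mathbb R$, identified with an increasing vector in $\mathbb R^r$. A real number $\theta\notin x$ *satisfies* the example $(x,y)$ if (1) gives $h_\theta(x)=y$. A sample is realizable if some $\theta$ satisfies all its examples. It is *generic* if no two of its examples share a cut. Two configurations have the same *order type* if an increasing bijection of $\mathbb R$ maps one to the other.

**Lemma 3.3.** *Under (2) there are numbers $\rho(S,T)\in[0,\infty]$, defined for all samples $S$ and realizable samples $T$, with the following properties.*

*(i) $\rho(S,T)$ depends only on the order type of the pair $(S,T)$.*

*(ii) For every finite $E\subset\mathbb R$ there is a sequence of probability measures on the labelings of the instances contained in $E$, along which $V(S)/V(T)\to\rho(S,T)$ for all $S,T$ with cuts in $E$.*

*(iii) Write $q_S(z)=\rho(S\cup\{z\},S)$. Let $\nu$ be a finite measure on the examples satisfied by one fixed $\theta$, and let $\Pi$ be the set of points of a Poisson process with intensity $\nu$. Then*
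$$\mathbb E\int\phi(q_\Pi(z))\,d\nu(z)\le D.\tag{3}$$

The proof is an application of Ramsey's theorem and is given in Appendix B. By (ii), the rules of finite probability apply to $\rho$ and $q$.

For realizable samples write $S\prec T$ if $\rho(T,S)=0$, so that $T$ has infinitely smaller volume than $S$. Write $S\preceq T$ if $T\prec S$ fails, and $S\sim T$ if both $S\preceq T$ and $T\preceq S$. By (ii), $\preceq$ is a total preorder, and $S\subseteq T$ implies $S\preceq T$.

### 3.2 Essential and sensitive examples

An example $c$ of a realizable sample $S$ is *essential* if $S\setminus\{c\}\prec S$. Equivalently, $q_{S\setminus\{c\}}(c)=0$.

Let $\nu$ be as in (3), with non-atomic part $\nu_1$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expected number of essential examples of $\Pi$ which come from $\nu_1$ equals $\mathbb E\,\nu_1\{z:q_\Pi(z)=0\}$. Since $\phi(0)=1$, we get
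$$\mathbb E\,\#\{\text{essential examples of }\Pi\text{ coming from }\nu_1\}\le D.\tag{4}$$

Now let $S$ be generic and realizable, and let $u$ be a cut of $c\in S$. For $t$ between the two neighboring cuts of $S$, let $S(t)$ be the sample in which $u$ is replaced by $t$. By order invariance, the relation between $S(t)$ and $S(t')$ is the same for all $t<t'$. So the $S(t)$ are either all equivalent or strictly monotone in $t$. We call $c$ *sensitive* in $S$ if the second case occurs for one of its cuts. Both notions depend only on the order type.

Put $N=\lceil e^{eD}\rceil$.

**Lemma 3.4.** *Let $S$ be realizable, and in (ii) and (iii) also generic.*

*(i) There is $S_0\subseteq S$ with $S_0\sim S$ and $|S_0|\le N$.*

*(ii) Sensitive examples are essential. Any chosen cuts of $S$ can be moved by arbitrarily small amounts, into any prescribed dense subset of $\mathbb R$, so that the resulting sample $S'$ satisfies $S\preceq S'$.*

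*(iii) If $x$ shares no cut with $S$, then $q_S(x,y)$ depends only on $y$ and on the number of cuts of $x$ in each gap left by the cuts of the essential examples of $S$.*

*Proof.* (i) Take a minimal $S_0\subseteq S$ with $S_0\sim S$. All its examples are essential in $S_0$. Suppose $m=|S_0|\ge2$, and give each of them intensity $\ln m$. With probability $(1-1/m)^{m-1}\ge1/e$, exactly one is missing from $\Pi$, and then the integral in (3) is at least $\ln m$. Thus $\ln m\le eD$.

(ii) If $S\setminus\{c\}\sim S$, order invariance gives $S\setminus\{c\}\sim S(t)$ for all $t$, so $c$ is not sensitive. For the second claim move the cuts one at a time, each in a direction in which $S(t)$ does not decrease.

(iii) By order invariance it suffices to show that $q_S(z)$ is unchanged when a cut of $z$ passes a cut of an inessential $c\in S$. Let $A=S\setminus\{c\}$. Write $c(s)$ and $z(t)$ for the two examples with these cuts placed at $s$ and $t$, in an interval free of all other cuts.

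Condition on $A$. Order invariance gives constants $p_1,p_2,\alpha,\beta$ such that:

- $c(s)$ has probability $p_1$, and $p_1>0$ because $c$ is inessential;
- $\{c(s),c(s')\}$ has probability $p_2$ whenever $s\ne s'$;
- $\{c(s),z(t)\}$ has probability $\alpha$ for $s<t$ and $\beta$ for $s>t$.

The two values of $q_S(z)$ are $\alpha/p_1$ and $\beta/p_1$.

Fix $t$ and take $m$ values of $s$ on each side of it. Let $Y_-$ and $Y_+$ be the fractions of the left and right examples $c(s)$ which are labeled correctly. Along the sequence of Lemma 3.3 (ii),
$$\mathbb E\big[(Y_--Y_+)^2\,\big|\,A\big]\to 2(p_1-p_2)/m\le 2/m.$$
The conditional expectation of $Y_--Y_+$ times the indicator that $z(t)$ is labeled correctly tends to $\alpha-\beta$. By Cauchy–Schwarz, $|\alpha-\beta|\le\sqrt{2/m}$. Since $m$ is arbitrary, $\alpha=\beta$. ∎

We will use (i) in the following form. If $B\cup S$ is realizable, then $B\cup S\sim B\cup S_0$ for some $S_0\subseteq S$ with $|S_0|\le N$.

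The number $N$ is exponential in $D$. A much better bound holds for the number of sensitive examples when every example comes with near copies. A *bundle* is a set $\{(x+j\eta,y):0\le j<N\}$, where $\eta>0$ and all cuts of $x$ are translated together. Its *spans* are the intervals $[u,u+(N-1)\eta]$ for $u\in x$. A sample is *bundled* if it is a union of bundles and all the spans are pairwise disjoint.

**Lemma 3.5.** *A bundled sample $T$ which is satisfied by a point outside its spans has at most $D$ sensitive examples.*

*Proof.* For each bundle put mass $\Lambda$ uniformly on the segment $\{(x+t,y):0\le t\le(N-1)\eta\}$. The Poisson sample $\Pi$ is almost surely generic. With probability tending to one as $\Lambda\to\infty$, it has at least $N$ points on each segment.

On this event, extend the subsample of Lemma 3.4 (i) to $T'\subseteq\Pi$ with exactly $N$ points on each segment. Then $T'\sim\Pi$, and $T'$ has the order type of $T$.

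A small move of a cut of $T'$ preserves the order type of $(T',\Pi)$, so it preserves their equivalence. Every sensitive example of $T'$ is therefore sensitive in $\Pi$, and hence essential in $\Pi$. Now apply (4). ∎

It remains to construct such a sample with $D+1$ sensitive examples.

### 3.3 Stages and low samples

A *stage* consists of a bundled sample $B$ and pairwise disjoint bounded open intervals $J_1,\dots,J_s$ and $I$, with $s<r$. The $J_l$ are called *windows*. We require that the union $U$ of all these intervals avoids the spans of $B$, and that every $\theta\in I$ satisfies $B$.

Let $\mathcal X\subset\mathbb R^r$ be the open set of instances with exactly one cut in each window and all other cuts in $I$. A *sample of the stage* is a generic sample with instances in $\mathcal X$ which is satisfied by some $\theta\in I$. For such $S$, the union $B\cup S$ is generic and realizable.

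Fix a stage. An example with instance in $\mathcal X$ is *weak* if the points of $I$ which do not satisfy it have total length less than $|I|/(4N^2)$. This is an open condition. A *weak sample* is a sample of the stage consisting of weak examples. Every generic set of at most $2N^2$ weak examples is a weak sample, because together they exclude less than half of $I$.

A sample $S$ of the stage is *low* if $B\cup S\preceq B\cup S'$ for some weak sample $S'$.

**Lemma 3.6.** *There are bundled weak samples $C_1,C_2,\dots$ with spans in $U$, a finite set $Q\subset\mathbb R$ and a point $\theta^*\in I\setminus Q$ such that:*

*(i) for every low $S$ we have $B\cup S\prec B\cup C_t$ for all large $t$;*

*(ii) the pairs $(B,C_t)$ have the same order type, each cut of $C_t$ converges to a point of $Q$, and the lengths of the spans tend to zero;*

*(iii) $\theta^*$ satisfies every $C_t$.*

*Proof.* We first show that $B\cup S$ has no maximum over weak samples $S$. Suppose $S_0$ attains it. By Lemma 3.4 (i) we may assume $|S_0|\le N$. By Lemma 3.4 (ii), a small perturbation $S_1$ which shares no cut with $S_0$ also attains it. Choose $\theta\in I$ satisfying both.

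Let $\nu$ give mass $\Lambda$ to each example of $B\cup S_0\cup S_1$, and add $\Lambda$ times Lebesgue measure on the weak examples satisfied by $\theta$. With probability tending to one as $\Lambda\to\infty$, the sample $\Pi$ contains $B\cup S_0\cup S_1$. Then no example outside $B$ is essential, because its removal leaves one of the two maximizers intact. By Lemma 3.4 (iii), $q_\Pi(x,y)$ does not depend on $x$, for almost every $x\in\mathcal X$. So for one of the two labels it is at most $1/2$.

Both labels have positive measure among the weak examples satisfied by $\theta$. Indeed, we can put all $r-s$ free cuts near the right end of $I$, or move one of them near the left end. The left side of (3) therefore tends to infinity with $\Lambda$, a contradiction.

By Lemma 3.4 (i) and (ii), every weak sample is dominated, in the presence of $B$, by one with at most $N$ examples and rational cuts. There are countably many of these and there is no maximum, so some sequence of them satisfies (i).

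Enlarge every example to a bundle, with $\eta\le1/t$ so small that the result $C_t$ is bundled and weak and has its spans in $U$. Property (i) is preserved, and $|C_t|\le N^2$. Passing to a subsequence gives (ii).

Each point of $I\setminus Q$ eventually satisfies all of the $C_t$ or none of them. The points of the second kind have total length at most $|I|/4$. Choose $\theta^*$ of the first kind and discard finitely many terms. ∎

### 3.4 The largest low set

Keep $\theta^*$ fixed, and identify each $x\in\mathcal X$ not containing $\theta^*$ with the example labeled by $\theta^*$. A measurable set of such instances is *low* if all its generic finite subsets are low. The open set $W$ of weak instances is low by definition.

Let $F\subset U$ be finite with $\theta^*\in F$. An *$F$-cell* is a connected component of $\{x\in\mathcal X:x\cap F=\emptyset\}$. It is determined by the number of cuts in each component of $U\setminus F$. An *$F$-set* is a union of $F$-cells. Two simple facts will be used.

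**Filling.** Let $O$ be an open set of instances not containing $\theta^*$. If the instances in $O$ which avoid some finite subset of $\mathbb R$ form a low set, then $O$ is low. This follows from Lemma 3.4 (ii).

**Compactness.** A sequence of low $F_k$-sets with $|F_k|\le b$ has a subsequence whose indicators converge almost everywhere to that of a low $F$-set with $|F|\le b$. To see this, let the points of $F_k$ converge, and let $F$ consist of the limits which lie in $U$. Any two points of an $F$-cell eventually lie in the same $F_k$-cell. Along a further subsequence, the indicators therefore converge pointwise to a constant on each $F$-cell. Every finite subset of the limit is eventually contained in the members of the sequence, so the limit is low.

Let $m$ be a measure on $\mathcal X$ whose Lebesgue density is bounded and at least one.

**Lemma 3.7.** *Let $\Omega$ be low and $\epsilon>0$. There is a low $F$-set $\Gamma$ with $m(\Omega\setminus\Gamma)\le\epsilon$, where $F$ consists of $\theta^*$ and the cuts of at most $2D$ members of $\Omega$.*

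*Proof.* Let $\nu$ be $\Lambda$ times the sum of $m|_\Omega$ and the counting measure on $B$. Apply Markov's inequality to (3) and (4). For large $\Lambda$ we find a generic realization $\Pi\supseteq B$ which has at most $2D$ essential examples outside $B$ and satisfies
$$\int_\Omega\phi(q_\Pi(x))\,dm(x)\le4D/\Lambda.$$
Let $F$ consist of $\theta^*$ and the cuts of these essential examples. By Lemma 3.4 (iii), $q_\Pi$ is constant on each $F$-cell, apart from instances which share a cut with $\Pi$. Let $\Gamma$ be the union of the cells where this constant exceeds $1-1/N$. Since $\phi$ is bounded away from zero on $[0,1-1/N]$, we have $m(\Omega\setminus\Gamma)\le\epsilon$ for large $\Lambda$.

To show that $\Gamma$ is low, take a generic $S\subset\Gamma$. By filling and Lemma 3.4 (i), we may assume that $S$ shares no cut with $\Pi$ and that $|S|\le N$. A union bound gives
$$\rho(\Pi\cup S,\Pi)\ge1-\sum_{x\in S}(1-q_\Pi(x))>0.$$
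Hence $B\cup S\preceq\Pi\cup S\sim\Pi$. The sample $\Pi\setminus B\subset\Omega$ is low, so $S$ is low. ∎

The set $F$ in this lemma may have $2Dr+1$ points, which is more than the number of cuts in an instance. The next lemma removes the factor $r$ for a set of maximal measure.

**Lemma 3.8.** *The maximum of $m(\Omega)$ over all low sets is attained by an $F$-set with $|F|\le2D+1$.*

*Proof.* By Lemma 3.7 and compactness, the maximum is attained by an $F$-set $\Omega$ for some finite $F$.

Call $f\in F\setminus\{\theta^*\}$ *active* if there are two cells, one inside $\Omega$ and one outside, which differ by moving a single cut across $f$. An inactive point can be deleted from $F$. This adds a null set to $\Omega$, which stays low by filling. So we may assume that all points of $F\setminus\{\theta^*\}$ are active.

For small $\delta>0$ let $\Omega_\delta$ be the set of $x\in\Omega$ with at most one cut within distance $\delta$ of $F$. Then $m(\Omega\setminus\Omega_\delta)=O(\delta^2)$. Apply Lemma 3.7 to $\Omega_\delta$ with $\epsilon=\delta^2$. This gives a low $F'$-set $\Gamma$ with $m(\Omega\setminus\Gamma)=O(\delta^2)$. By maximality $m(\Gamma)\le m(\Omega)$, and therefore
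$$m(\Gamma\,\triangle\,\Omega)\le2\,m(\Omega\setminus\Gamma)=O(\delta^2).\tag{5}$$

Let $f$ be active. There is a nonempty open set $R_f$ of positions for $r-1$ cuts, bounded away from $F$ and independent of $\delta$, with the following property. For $x'\in R_f$, the membership of $x'\cup\{t\}$ in $\Omega$ changes as $t$ passes $f$.

Suppose that $F'$ has no point in $(f-\delta,f+\delta)$. Then, for almost every $x'\in R_f$, the membership of $x'\cup\{t\}$ in $\Gamma$ is constant for $t$ in this interval. It follows that $m(\Gamma\triangle\Omega)\ge\delta\operatorname{vol}(R_f)$, which contradicts (5) for small $\delta$.

So for small $\delta$, each active point has a point of $F'\setminus\{\theta^*\}$ within distance $\delta$. These points are cuts of at most $2D$ members of $\Omega_\delta$, and each member has at most one cut so close to $F$. Hence there are at most $2D$ active points. ∎

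**Corollary 3.9.** *There is $F$ with $\theta^*\in F$ and $|F|\le2D+1$ such that the following set is low:*
$$O=W\cup\{x\in\mathcal X:\ \theta^*\notin x,\ x\text{ has a cut in every component of }I\setminus F\}.$$

*Proof.* Apply Lemma 3.8 with the density $1+L\,1_W$, and call the maximizer $\Omega_L$. Comparison with the low set $W$ gives $\operatorname{vol}(W\setminus\Omega_L)\le\operatorname{vol}(\mathcal X)/L$. As $L\to\infty$, compactness gives a low $F$-set $\Omega$ with $|F|\le2D+1$ which contains almost all of $W$. Since $W$ is open, $\Omega$ contains every $F$-cell which meets $W$.

Suppose $x$ avoids $F$ and has a cut in every component of $I\setminus F$. Its cuts divide each component into at least two pieces, on which $\theta\mapsto h_\theta(x)$ alternates. One piece therefore agrees with $h_{\theta^*}(x)$. Move the cuts within each component until this piece fills nearly all of it. The result is a weak instance in the cell of $x$, so $x\in\Omega$.

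Thus $\Omega$ contains every member of the open set $O$ which avoids $F$. By filling, $O$ is low. ∎

### 3.5 Adding a sensitive example

**Proposition 3.10.** *Consider a stage with $s+2D+2<r$. There are a sample $C$ of this stage and a new stage with background $B\cup C$, at most $s+2D+2$ windows, $I'\subseteq I$ and $\mathcal X'\subseteq\mathcal X$, with the following property. For every sample $S$ of the new stage, some example of $C$ is sensitive in $B\cup C\cup S$.*

*Proof.* Take $C_t$, $Q$ and $\theta^*$ from Lemma 3.6, and $F$ and $O$ from Corollary 3.9.

Let $I'$ be a small interval around $\theta^*$. In each of the at most $2D+2$ components of $I\setminus F$, choose a new window disjoint from $I'$. Keep a subinterval of each old window. All these intervals can be chosen with closures disjoint from $Q$.

After discarding finitely many $t$, these intervals avoid the spans of every $C_t$, and each cut of $C_t$ lies on the same side of each interval as its limit. Every point of $I'$ then satisfies every $C_t$. With $C=C_1$ this defines the new stage.

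Let $S$ be a sample of the new stage, satisfied by $\theta\in I'$. Some increasing bijection of $\mathbb R$ is the identity outside $I'$ and sends $\theta$ to $\theta^*$. It fixes $B$ and $C$, so we may assume $\theta=\theta^*$.

Now $C\subset W$, and every instance of $S$ has a cut in each new window. Thus $C\cup S$ is a generic subset of $O$, and it is low. By Lemma 3.6 (i), for large $t$,
$$B\cup C\cup S\ \prec\ B\cup C_t\ \preceq\ B\cup C_t\cup S.$$

The two outer samples have the same order type and differ only in the cuts of $C$. We can pass from the first to the second by moving one cut at a time without changing the order type. First treat the cuts which move left, in increasing order, and then those which move right, in decreasing order. One of these moves changes the equivalence class. By order invariance, the corresponding example of $C$ is sensitive in $B\cup C\cup S$. ∎

*Proof of Proposition 3.2.* Start with $B=\emptyset$, $I=(0,1)$ and no windows. Since $(D+1)(2D+2)<r$, Proposition 3.10 can be applied $D+1$ times. This gives a bundled sample
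$$T=C^{(1)}\cup\dots\cup C^{(D+1)}.$$
It is satisfied by every point of the last interval $I$, which avoids its spans.

For each $j$, the union of the $C^{(i)}$ with $i>j$ is a sample of the stage produced in step $j$. Hence every $C^{(j)}$ contains a sensitive example of $T$. This gives $D+1$ sensitive examples and contradicts Lemma 3.5. So (2) is impossible. ∎

## 4 Interpretation of Theorem 3.1

### 4.1 The size of the gap

1. The one-inclusion graph algorithm has error at most $d/(n+1)$ on every class of VC dimension $d$. On the class of Theorem 3.1 the best prior loses a factor $2^{(1/2-o(1))d}$ against it.

2. The loss is at most logarithmic in $n$, because a prior supported on $\mathcal H$ has error $O(d\log(n/d)/n)$ for $n\ge2d$. So $n_0$ must be at least doubly exponential in $d$. The proof gives no explicit upper bound on $n_0$ or $M$.

3. Suppose that under some prior a single posterior draw had error at most $C(d+\ln(1/\delta))/n$ with probability $1-\delta$, for all $\delta$ and all realizable $\mu$. Integration would give expected error at most $C(d+1)/n$. Such a bound is therefore also impossible with a universal constant $C$.

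### 4.2 Distribution-dependent priors

The obstruction comes from the requirement that one prior serve all input distributions. If the input distribution is given, one prior does serve all targets.

**Proposition 4.1.** *Let $\mathcal H$ have VC dimension $d\ge1$, let $P$ be a distribution on $X$, and let $n\ge1$. There is a prior supported on $\mathcal H$ under which the Gibbs algorithm has expected error at most $2d/n$ for input distribution $P$ and every target in $\mathcal H$.*

*Proof.* Let $e_h(\pi)\in[0,1]$ be the expected error for target $h$. Haussler, Kearns and Schapire (1994) show that $\sum_h\pi(h)e_h(\pi)\le2d/(n+1)$ for every prior on $\mathcal H$.

For $\beta>0$, map $\pi$ to the distribution proportional to $\exp(\beta e_h(\pi))$. This is a continuous map of the compact convex set $\{\pi:\min_h\pi(h)\ge e^{-\beta}/|\mathcal H|\}$ into itself. By Brouwer's theorem it has a fixed point. At this point, with $\mathrm{Ent}$ denoting Shannon entropy,
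$$\beta\max_he_h\le\ln\sum_h\exp(\beta e_h)=\beta\sum_h\pi(h)e_h+\mathrm{Ent}(\pi)\le\frac{2d\beta}{n+1}+\ln|\mathcal H|.$$
Take $\beta$ large. ∎

## 5 Penalties and compression schemes

Fix an ordering $f_1,f_2,\dots$ of $\{\pm1\}^X$, and let $g(S)$ be the first classifier consistent with $S$. Every rule which minimizes a data-independent penalty over the consistent classifiers, with ties broken in a fixed order, has this form. Let $\mathcal H$ and $n_0$ be given by Theorem 3.1 for $\phi(q)=1-q$.

**Corollary 5.1.** *For every $n\ge n_0$ and every ordering, the supremum over realizable $\mu$ of the expected error of $g$ is at least $c_d/n$.*

*Proof.* Take $\pi(f_j)$ proportional to $\eta^j$. Every posterior gives mass at least $1-\eta$ to $g(S)$. The errors of $g$ and of the Gibbs algorithm thus differ by at most $\eta$. Let $\eta\to0$. ∎

An ordering defines an *order compression scheme* of size $k$ if every realizable $S$ has a subsample $S_0$ with $|S_0|\le k$ and $g(S_0)=g(S)$. Darnstädt et al. (2016) proposed these schemes as an approach to the conjecture that every class has a sample compression scheme of size linear in its VC dimension. This approach cannot give a linear, or even polynomial, bound.

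**Corollary 5.2.** *Every order compression scheme for $\mathcal H$ has size at least $c_d$, whatever classifiers it uses.*

*Proof.* Take $n+1$ independent draws. If we omit one which is not among the at most $k$ retained examples, $g$ does not change and classifies it correctly. By exchangeability the expected error is at most $k/(n+1)$. Now apply Corollary 5.1. ∎

For the classes used here the exponential order is correct. The following argument is the usual one for halfspaces.

**Proposition 5.3.** *$\mathcal H_{r,M}$ has an order compression scheme of size $r$. Hence for every $n$ some prior has Gibbs error at most $r/n$ for all realizable $\mu$.*

*Proof.* The label $h_\theta(x)$ is the sign of $\prod_{u\in x}(u-\theta)$, which is an affine function of $(\theta,\dots,\theta^r)\in\mathbb R^r$. Perturb the corresponding hyperplanes into general position without changing any label. Each region of the arrangement defines a classifier, with value $1$ at $*$, and these classifiers include $\mathcal H_{r,M}$.

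Choose a point $p$ whose distances to the flats of the arrangement are all different. Order the regions by distance from $p$, and put all other classifiers last.

A realizable sample defines a nonempty open polyhedron. Let $v$ be the point of its closure nearest to $p$. At most $r$ constraints are active at $v$, and they alone give the same nearest point. By the choice of $p$, no further hyperplane contains $v$ and no Lagrange multiplier vanishes. So exactly one region has distance $|p-v|$, and it is the first consistent one for both samples.

The second claim follows from the two preceding proofs with $\eta$ small. ∎

## 6 Related work

The average-case analysis of the Gibbs algorithm in terms of the VC dimension is due to Haussler, Kearns and Schapire (1994). Grünwald and Langford (2007) show that Bayesian classification can be inconsistent when the noise model is misspecified. In the present paper there is no noise, and the target has positive prior mass.

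The closest lower bounds are those of Daniely and Shalev-Shwartz (2014) and Bousquet et al. (2020) for proper learners. Lemma 3.4 (i) uses the same coupon collector argument. Those results say nothing about priors with mass outside the class, and no earlier bound of this kind for unrestricted priors seems to be known. Asilis et al. (2024) construct nearly optimal regularized and Bayesian learners whose preferences depend on the unlabeled data. Theorem 3.1 and Corollary 5.1 show that fixed preferences do not suffice, even for binary labels.

Chase et al. (2024) show that embedding a class into an extremal class can increase its VC dimension exponentially. This excludes a different approach to sample compression, by a topological argument.

Ramsey's theorem was used to make a learner depend only on order types by Alon et al. (2019) and by Livni and Moran (2020). The latter show that PAC-Bayesian *bounds* can be vacuous for thresholds, while the result here concerns the error itself. The second moment argument in Lemma 3.4 (iii) is the standard route to the theorem of Ryll-Nardzewski (1957) on spreadable sequences. Inequality (4) rests on a Poisson form of the sampling lemma of Gärtner and Welzl (2001).

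## 7 Conclusion and future directions

Neither sampling from a fixed prior conditioned on the data nor minimizing a fixed penalty over consistent classifiers gives an optimal learner for all VC classes. The main tool is Lemma 3.8, which turns an error bound into a bound on the number of parameters of an extremal set of examples.

Three questions remain. The proof uses the continuity of $\phi$, so it does not cover the exact majority vote of the whole posterior. It also does not cover posteriors at positive temperature. Finally, each class constructed here still admits the rate $1/n$, with a large constant. It would be interesting to know whether a single class of finite VC dimension can force an error of larger order than $1/n$ under every prior.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $V(S)$ | prior volume of the version space of $S$ |
| $q_S(z)$ | posterior probability that $z$ is labeled correctly |
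| $\phi$, $R_n$ | error function and expected error |
| $D$ | constant in the assumed bound (2) |
| $r$ | number of cuts in an instance |
| $N$ | $\lceil e^{eD}\rceil$, the bound in Lemma 3.4 (i) and the size of a bundle |
| $\rho(S,T)$ | limit of $V(S)/V(T)$ |
| $S\prec T$ | $\rho(T,S)=0$ |
| $B$, $J_l$, $I$ | background sample, windows and interval of targets of a stage |
| $U$, $\mathcal X$ | union of the intervals, and set of instances, of a stage |
| $W$ | weak instances, labeled by $\theta^*$ |

## B Proof of Lemma 3.3

For a sample $S$ with cuts in $\{1,\dots,M\}$, let $V_M(S)$ be the $\pi_M$-volume of the version space of $S\cup\{(*,1)\}$. It is positive if $S$ is realizable. Identify $[0,\infty]$ with $[0,1]$ through $t\mapsto t/(1+t)$.

Fix $k$. For each $j\le k$, color a $j$-element subset of $\{1,\dots,M\}$ by the list of all ratios $V_M(S)/V_M(T)$, where $S$ and $T$ have their cuts in the subset and $T$ is realizable. The list is indexed by the ranks of the cuts and by the labels, and its entries are rounded to precision $1/k$. The number of colors does not depend on $M$.

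By repeated application of the finite Ramsey theorem, there are $M_k\ge k$ and a $k$-element set $E_k\subseteq\{1,\dots,M_k\}$ which is monochromatic for all these colorings. On $E_k$ each ratio depends only on the order type of $(S,T)$, up to $1/k$. There are countably many order types, so along a diagonal subsequence all the ratios converge.

Define $\rho$ by these limits. Then (i) holds. For (ii), map $E$ increasingly into $E_k$ and use $\pi_{M_k}$ conditioned on $f(*)=1$.

For (iii) first let $\nu$ have finite support and total mass $\lambda$. Map its cuts increasingly into $E_k$, which preserves realizability. With $n=n_{M_k}\ge\lambda$, apply (2) to
$$\mu=\frac{\nu}{n}+\Big(1-\frac\lambda n\Big)\delta_{(*,1)}.$$
Since $\phi\ge0$, this gives $\mathbb E\int\phi(q_S(z))\,d\nu(z)\le D$, where $q$ is computed from $\pi_{M_k}$. As $k\to\infty$, the sample contains $(*,1)$ with probability tending to one, and its remaining part converges in law to $\Pi$. There are finitely many possible samples and $\phi$ is continuous, so (3) follows.

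For general $\nu$ of mass $\lambda>0$, draw $z_1,\dots,z_l$ independently from $\nu/\lambda$. Apply the finitely supported case to $(\lambda/l)\sum_j\delta_{z_j}$ and average over the $z_j$. The Poisson sample and the test example are then obtained by choosing $K+1$ indices with replacement, where $K$ is Poisson with mean $\lambda$.

As $l\to\infty$, these indices are distinct with probability tending to one, and in that case the chosen examples are independent draws from $\nu/\lambda$. The joint law thus converges in total variation to the one for $\nu$. The integrand is bounded, and it is measurable because it depends only on order types. This proves (3). ∎
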